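# Limits of Factor-Two Delay Guarantees for FCFS Scheduling of Batch Jobs on Identical Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider jobs made of batches of tasks, served without preemption by $m\ge2$ identical servers with i.i.d. service times. Sun, Koksal, and Shroff stated that, for New-Better-than-Used (NBU) service times, First-Come, First-Served (FCFS) is within a factor of two of every causal policy, both in the mean and in stochastic ordering. Their statement covers the maximum delay and, for increasing batch sizes, the $p$-norm of delay. We show how far it can be improved.

For the $p$-norm with $p<\infty$, the stochastic guarantee is false in general. If the batch sizes are increasing and at most $k$, with $k\ge 2$, the best factor lies between $\min\{k,m\}^{1/p}$ and $1+\min\{k,m\}^{1/p}$. It equals $\min\{k,m\}$ for the average delay. The lower bound holds for every policy that never lets a new arrival overtake a job that has begun service.

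For the maximum delay, the stochastic factor two is correct and is the best constant independent of $m$: we prove a lower bound of $2-1/m$ for FCFS. Both lower bounds use events of small probability. At any prescribed percentile of the maximum delay, FCFS can still lose a factor $3/2-1/(2m)$ with NBU service times. In the mean, however, the factor drops to one: FCFS minimizes the mean maximum delay for every service time distribution with finite mean.

## I. Introduction

Computing clusters split a job into tasks and run the tasks in parallel, so a job ends only when its slowest task does. Latency targets for such systems are often given as percentiles. A guarantee in stochastic ordering is therefore attractive, since it bounds every percentile at once.

Much is known about FCFS when each job has one task. Wolff [3], Daley [4], and Foss and Chernova [5] proved optimality properties of FCFS on identical servers. Liu and Towsley [6] compared service disciplines in the G/GI/$s$ queue in several orders of convex type. Whitt [7] showed that the stationary waiting time under FCFS need not be stochastically smaller than under cyclic assignment. His example shows that exact stochastic optimality can fail, but it does not determine the worst-case loss.

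Sun, Koksal, and Shroff [1], [2] treated batch jobs with arbitrary arrival times and NBU service times. They bounded the times at which jobs become fully *assigned* under FCFS and related policies by the times at which jobs are *completed* under any policy. For identical servers, they deduced that FCFS is within a factor of two of every policy, in stochastic ordering and in the mean. This is stated for the maximum delay in [1, Theorem 5], and for the $p$-norm of delay with increasing batch sizes in [1, Theorem 6]. They also remarked that an additive gap for the mean maximum delay that does not grow with the number of jobs is difficult to obtain. No lower bounds are given in [1].

### A. Our Contributions

We examine these four factor-two statements. The table gives the best factor for FCFS on $m\ge2$ identical NBU servers. In the first two rows the batch sizes are increasing and at most $k$, where $k\ge2$ and $\kappa=\min\{k,m\}$.

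| Delay metric | In stochastic ordering | In the mean |
|---|---|---|
| Average delay | exactly $\kappa$ | at most 2, as in [1] |
| $p$-norm, $1<p<\infty$ | in $[\kappa^{1/p},\,1+\kappa^{1/p}]$ | at most 2, as in [1] |
| Maximum delay | in $[2-1/m,\,2]$ | exactly 1 |

The stochastic assertion of [1, Theorem 6] thus fails already for three servers and three tasks per job. No other constant repairs it. Neither does any other policy that keeps new arrivals from overtaking a job in progress, even if it knows all future arrivals (Theorem 1).

The stochastic assertion of [1, Theorem 5] is true, and its constant is optimal as $m\to\infty$ (Theorems 2 and 3). The additive gap for the mean maximum delay is zero on identical servers (Theorem 5). Our upper bounds do not need the NBU assumption.

The lower bounds exploit the fact that NBU distributions may make short service times arbitrarily unlikely. A small total delay then requires a specific pattern of short and long tasks. We design arrival sequences for which FCFS handles the likeliest such patterns badly.

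Three tools are borrowed. Indexing service times by starting order is classical [3]–[6]. Splitting the delay at the time of full assignment is from [1]. Theorem 5 is proved by pairwise interchange, in the tradition of [6], [8]. We are not aware of an earlier proof of it for arbitrary distributions and idling competitors.

### B. Organization of the Paper

Section II gives the model and Section III states the results. Section IV proves them, with three arguments deferred to the appendices. Section V lists what remains open.

## II. Model and Formulation

### A. Notations and Definitions

"Increasing" and "decreasing" are meant in the weak sense. We write $x\wedge y=\min\{x,y\}$ and $x^+=\max\{x,0\}$, and $x_{(i)}$ is the $i$-th smallest component of $\mathbf x$.

We write $Y\le_{\rm st}Z$ if $\Pr[Y\le y]\ge\Pr[Z\le y]$ for all $y$. We write $Y\le_{\rm icx}Z$ if $\mathbb E\phi(Y)\le\mathbb E\phi(Z)$ for all increasing convex $\phi$. For non-negative variables, the latter is equivalent to $\mathbb E\max\{z,Y\}\le\mathbb E\max\{z,Z\}$ for all $z$ [9, Section 4.A]. The $u$-quantile of $Y$ is $Q_u(Y)=\min\{y:\Pr[Y\le y]\ge u\}$.

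### B. Queueing System Model

There are $m$ identical servers and finitely many jobs $1,\dots,n$. Job $i$ arrives at time $a_i$ and has $k_i$ tasks, where $0=a_1\le\dots\le a_n$. These job parameters are fixed. Let $N_i=k_1+\dots+k_i$, $N=N_n$, and $k_{\max}=\max_i k_i$. Let $\alpha_1\le\dots\le\alpha_N$ be the arrival times of the tasks.

The task service times are i.i.d. copies of a positive random variable $X$ with finite mean. With $\bar F(t)=\Pr[X>t]$, the distribution is **NBU** if $\bar F(s+t)\le\bar F(s)\bar F(t)$ for all $s,t\ge0$.

### C. Scheduling Policies

As in [1], $\Pi$ is the set of causal policies that never preempt a task. Such a policy may idle, may randomize, and may know all job parameters in advance. It has no advance knowledge of service times. We assume that it eventually serves every task.

Let $V_i$ be the time at which the last task of job $i$ starts, and let $C_i$ be the time at which job $i$ is completed. **FCFS** gives each idle server an unassigned task of the waiting job with the smallest index.

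**Definition 1.** A schedule is **committed** if, whenever a task of job $i$ starts at time $s$, no task of a job arriving after time $s$ starts before $V_i$. A policy is committed if all its schedules are.

FCFS is committed. When all batch sizes are equal, so is the Fewest Unassigned Tasks first policy of [1].

### D. Delay Metrics

The delay of job $i$ is $D_i=C_i-a_i$. We study $\|\mathbf D\|_p$ for $1\le p\le\infty$. The case $p=1$ is $n$ times the average delay, and the case $p=\infty$ is the maximum delay $D_{\max}$.

### E. Approximation Factors

Let $\rho_p(k,m)$ be the infimum of all $c$ such that

$$\|\mathbf D(\mathrm{FCFS})\|_p\le_{\rm st}c\,\|\mathbf D(\pi)\|_p \tag{1}$$

for every NBU distribution, all job parameters with $k_1\le\dots\le k_n\le k$, and every $\pi\in\Pi$. Theorem 6 of [1] asserts that $\rho_p(k,m)\le2$.

A policy is **delay-optimal in stochastic ordering** for a metric if its value of that metric is stochastically smaller than that of every $\pi\in\Pi$.

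## III. Main Results

### A. Average Delay and the $p$-Norm of Delay

**Theorem 1.** *Let $k,m\ge2$, $1\le p<\infty$, $0<c<(k\wedge m)^{1/p}$, and $\eta>0$. There exist an NBU distribution, job parameters with $k_1=\dots=k_n=k$, a policy $\pi\in\Pi$, and a number $y$ such that every committed policy $P\in\Pi$ satisfies*

$$\Pr\big[\|\mathbf D(P)\|_p\le cy\big]<\eta\,\Pr\big[\|\mathbf D(\pi)\|_p\le y\big].$$

Taking $P=\mathrm{FCFS}$ and $\eta=1$ shows that (1) fails with $c=2$ whenever $k\wedge m>2^p$. This contradicts the first assertion of [1, Theorem 6], and also [1, Lemma 1], from which that assertion is derived.

The error is in the last step of [1, Appendix A]. There, two dependent terms are each stochastically smaller than a variable $Z$, and their sum is taken to be stochastically smaller than $2Z$. That inference is valid for means but not for $\le_{\rm st}$. The comparisons of assignment times with completion times in [1] do not use it.

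The next theorem gives the correct factors and two senses in which the factor two survives.

**Theorem 2.** *Let the service time distribution be arbitrary, let $\pi\in\Pi$, and put $\kappa=k_{\max}\wedge m$.*

*(a) If $k_1\le\dots\le k_n$ and $1\le p<\infty$, then (1) holds with $c=1+\kappa^{1/p}$. For $p=1$ it holds with $c=\kappa$.*

*(b) Under the same conditions, $\|\mathbf D(\mathrm{FCFS})\|_p\le_{\rm icx}2\|\mathbf D(\pi)\|_p$, and for all $y$*

$$\Pr\big[\|\mathbf D(\mathrm{FCFS})\|_p\le2y\big]\ge\Pr\big[\|\mathbf D(\pi)\|_p\le y\big]^2 .$$

*(c) For arbitrary batch sizes, $D_{\max}(\mathrm{FCFS})\le_{\rm st}2D_{\max}(\pi)$.*

Theorems 1 and 2 together give the following.

**Corollary 1.** *For $k,m\ge2$ and $1<p<\infty$,*

$$\rho_1(k,m)=k\wedge m,\qquad (k\wedge m)^{1/p}\le\rho_p(k,m)\le1+(k\wedge m)^{1/p}.$$

### B. Maximum Delay

**Theorem 3.** *Let $m\ge2$, $0<c<2-1/m$, and $\eta>0$. There exist an NBU distribution, a sequence of single-task jobs, a policy $\pi\in\Pi$, and a number $y$ such that*

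$$\Pr[D_{\max}(\mathrm{FCFS})\le cy]<\eta\,\Pr[D_{\max}(\pi)\le y].$$

*Hence $2-1/m\le\rho_\infty(k,m)\le2$ for every $k\ge1$.*

The probabilities in Theorems 1 and 3 are very small. A constant-factor loss also occurs at any percentile chosen in advance, such as the median or the 99th.

**Theorem 4.** *Let $m\ge2$ and $0<u<1$. There exist an NBU distribution, a sequence of single-task jobs, and a policy $\pi\in\Pi$ such that*

$$Q_u\big(D_{\max}(\mathrm{FCFS})\big)\ge\Big(\frac32-\frac1{2m}\Big)\,Q_u\big(D_{\max}(\pi)\big).$$

*If the distribution need not be NBU, the factor can be replaced by any $c<2-1/m$.*

No such example exists for the mean.

**Theorem 5.** *For every service time distribution, all job parameters, and every $\pi\in\Pi$,*

$$D_{\max}(\mathrm{FCFS})\le_{\rm icx}D_{\max}(\pi).$$

*In particular, FCFS minimizes the mean maximum delay over $\Pi$.*

**Corollary 2.** *For every $m\ge2$, there are an NBU distribution and a sequence of single-task jobs for which no policy in $\Pi$ is delay-optimal in stochastic ordering for $D_{\max}$.*

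*Proof.* Take the instance of Theorem 3 with $c=\eta=1$. An optimal policy $P$ would satisfy $D_{\max}(P)\le_{\rm st}D_{\max}(\mathrm{FCFS})$. By Theorem 5 the two means would be equal, and hence so would the two distributions. FCFS would then be optimal, contradicting Theorem 3. ∎

## IV. Proofs of the Main Results

The proofs have three steps.

1. **Sample-path comparisons.** We run FCFS and another policy on one sequence of service times, and we establish an interchange inequality.
2. **Hard job sequences.** We construct arrival sequences and prove deterministic statements about their schedules.
3. **Probability arguments.** We choose distributions under which those statements decide the comparison, and we prove the theorems.

### A. Step 1: Sample-Path Comparisons

Let $S_j(\pi)$ be the start time of the $j$-th task that $\pi$ starts, and let $X_j$ be its service time. A service time is independent of everything observed before the task starts. Thus $X_1,\dots,X_N$ are i.i.d. under every policy in $\Pi$, and we may run all policies on the same sequence. We do so in the next two propositions, which are proved in Appendix A.

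**Proposition 1.** *For every $\pi\in\Pi$:*

*(i) $S_j(\mathrm{FCFS})\le S_j(\pi)$ for all $j$, and $S_j(\mathrm{FCFS})$ is increasing in $(X_1,\dots,X_N)$.*

*(ii) $\|\mathbf V(\mathrm{FCFS})-\mathbf a\|_p\le\|\mathbf V(\pi)-\mathbf a\|_p$ holds for $p=\infty$. It holds for all $p\ge1$ if $k_1\le\dots\le k_n$.*

Let $M_i=\max\{X_j:N_{i-1}<j\le N_i\}$, with $N_0=0$. This is the largest service time of job $i$ under FCFS. Since $C_i(\mathrm{FCFS})\le V_i(\mathrm{FCFS})+M_i$, we have

$$\|\mathbf D(\mathrm{FCFS})\|_p\le\|\mathbf V(\mathrm{FCFS})-\mathbf a\|_p+\|\mathbf M\|_p. \tag{2}$$

**Proposition 2.** *The inequalities of Theorem 2(a) and (c) hold on every sample path, with $\le$ in place of $\le_{\rm st}$.*

For Theorem 5 we use list schedules. Let $\mathbf t=(t_1,\dots,t_m)$ be the times at which the servers become available, and let $\sigma$ be a list of tasks. Each task in turn is placed on a server with the earliest availability time. It starts at the later of that time and its own arrival time. FCFS is the list schedule with $\mathbf t=\mathbf0$ and the tasks in order of arrival.

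The delay of a task is its completion time minus its arrival time, so $D_{\max}$ is also the largest task delay. Let $\Phi(z,\mathbf t,\sigma)$ be the expected maximum of $z$ and the delays of the tasks in $\sigma$.

**Proposition 3.** *The function $\Phi$ is increasing in $\mathbf t$. Suppose that two adjacent tasks of $\sigma$ have arrival times $a$ and $a'$, in that order, where $a\le a'\le\min_l t_l$. If $\sigma'$ is obtained by exchanging them, then $\Phi(z,\mathbf t,\sigma)\le\Phi(z,\mathbf t,\sigma')$.*

*Proof.* See Appendix B. ∎

### B. Step 2: Hard Job Sequences

The sequence for the $p$-norm leaves room for a few long tasks, but only at staggered times. A general policy can draw all these tasks from one job. A committed policy must draw them from different jobs.

**Proposition 4.** *Let $k,m\ge2$, $1\le p<\infty$, and $0<c<(k\wedge m)^{1/p}$. There exist positive integers $L$ and $\ell$, a number $y$, and job parameters with all $k_i=k$, such that:*

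*(i) For some assignment of service time $L$ to $\ell$ tasks and service time $1$ to the others, there is a schedule with $\|\mathbf D\|_p\le y$.*

*(ii) If all service times lie in $[1,L]$ and at least $\ell$ of them equal $L$, then every committed schedule has $\|\mathbf D\|_p>cy$.*

*Proof.* See Appendix C. ∎

The sequence for the maximum delay has single-task jobs. Given positive integers $r,G,K$, put

$$L=mr+1,\qquad w=(m-1)r,\qquad \Gamma=G+L-1 .$$

Time is divided into $K$ cycles of length $\Gamma$. At the start of each cycle, $mw=(m-1)(L-1)$ *leading* jobs arrive. They are followed by $m$ *regular* jobs at each of the times $0,1,\dots,G-1$ of the cycle.

In each cycle, policy $\pi^*$ sends $L-1$ leading jobs to each of the servers $2,\dots,m$. From each arrival instant, it sends one regular job to each of the $m$ servers. Every server processes its own jobs in index order.

**Proposition 5.** *(i) If all service times are at least $1$, then every regular job waits at least $w$ under FCFS.*

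*(ii) Suppose all service times equal $1$, except that in each cycle at most one job of server $1$ takes time $L$. Then $D_{\max}(\pi^*)\le L$.*

*Proof.* (i) A regular job arriving at time $t$ of its cycle is preceded by at least $m(w+t)$ jobs of that cycle. At most $m(w+t)$ tasks can start in the first $w+t$ time units of the cycle. So this job starts at time $w+t$ or later.

(ii) On servers $2,\dots,m$, the leading jobs finish by time $L-1$, and each regular job waits exactly $L-1$. On server $1$, jobs start on arrival up to and including the long one, and later jobs wait $L-1$. All delays are at most $L$. Every server is empty by time $G-1+L=\Gamma$, so the argument repeats in the next cycle. ∎

### C. Step 3: Probability Arguments

**Lemma 1.** *If $X$ takes values in $\{1,\dots,L\}$ and $\Pr[X=x]$ is increasing in $x$ on this set, then $X$ is NBU.*

*Proof.* The hazard rate $h(x)=\Pr[X=x]/\Pr[X\ge x]$ is increasing. Put $h(x)=1$ for $x>L$. Then $\bar F(j)=\prod_{x\le j}(1-h(x))$, so $\bar F(i+j)\le\bar F(i)\bar F(j)$ for integers $i,j\ge0$. For real $s,t\ge0$,

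$$\bar F(s+t)\le\bar F(\lfloor s\rfloor+\lfloor t\rfloor)\le\bar F(s)\bar F(t).\qquad∎$$

**Proof of Theorem 1.** Take $L$, $\ell$, $y$, and the jobs from Proposition 4. For $0<\epsilon<1/L$, let $X$ equal each of $1,\dots,L-1$ with probability $\epsilon$, and equal $L$ otherwise. This distribution is NBU by Lemma 1.

Policy $\pi$ follows the timetable of Proposition 4(i) as long as the observed service times agree with it. If they ever disagree, it serves the remaining tasks in order of arrival. Hence

$$\Pr\big[\|\mathbf D(\pi)\|_p\le y\big]\ge\epsilon^{N-\ell}(1-L\epsilon)^{\ell}.$$

By Proposition 4(ii), a committed policy $P$ achieves $\|\mathbf D(P)\|_p\le cy$ only if at least $N-\ell+1$ of $X_1,\dots,X_N$ are smaller than $L$. Therefore

$$\Pr\big[\|\mathbf D(P)\|_p\le cy\big]\le2^N(L\epsilon)^{N-\ell+1}.$$

The ratio of the second bound to the first does not depend on $P$, and it tends to $0$ as $\epsilon\to0$. ∎

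**Proof of Theorem 2.** Parts (a) and (c) follow from Proposition 2.

For (b), let $A$ and $B$ be the two terms on the right of (2), and let $Z=\|\mathbf D(\pi)\|_p$. Proposition 1(ii) gives $A\le_{\rm st}Z$.

Under $\pi$, the service times indexed by job and by starting order within the job are again i.i.d. So the vector of the jobs' largest service times under $\pi$ has the law of $\mathbf M$. This vector is at most $\mathbf D(\pi)$ componentwise, which gives $B\le_{\rm st}Z$.

For increasing convex $\phi$, we obtain

$$\mathbb E\phi(A+B)\le\tfrac12\mathbb E\phi(2A)+\tfrac12\mathbb E\phi(2B)\le\mathbb E\phi(2Z).$$

By Proposition 1(i), $A$ is an increasing function of the independent variables $X_1,\dots,X_N$, and so is $B$. For two such functions, Harris's inequality [10] states that $\Pr[A\le y,B\le y]\ge\Pr[A\le y]\Pr[B\le y]$. The right side is at least $\Pr[Z\le y]^2$, and (2) completes the proof. ∎

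**Proof of Theorem 3.** Use the jobs of Proposition 5. Since $(L+w)/L\to2-1/m$ as $r\to\infty$, we can fix $r$ with $cL<L+w$. Let $y=L$, $G=3^{mw+2}$, and $\theta=mGL$. Define an exponentially tilted distribution by

$$\Pr[X=x]=\frac{\omega(x)\theta^x}{Z},\qquad \omega(1)=\omega(L)=1,\qquad \omega(x)=\frac1\theta\quad(1<x<L),$$

where $Z$ is the normalizing constant. The point probabilities are increasing, so $X$ is NBU. A vector $(x_1,\dots,x_n)$ of service times has probability $Z^{-n}\theta^{\sum_i x_i}\prod_i\omega(x_i)$.

Consider the vectors in which exactly one job of server $1$ per cycle takes time $L$ and all other jobs take time $1$. There are $G^K$ of them. Each has total work $K(mw+mG+L-1)=mK\Gamma$. By Proposition 5(ii),

$$\Pr[D_{\max}(\pi^*)\le L]\ge Z^{-n}\theta^{mK\Gamma}G^K. \tag{3}$$

Now suppose that $D_{\max}(\mathrm{FCFS})\le cL<L+w$. By Proposition 5(i), no regular job takes time $L$. The last arrival is at time $K\Gamma-L$, so all jobs finish by time $K\Gamma+w$. The total work is therefore at most $m(K\Gamma+w)$.

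The sum of $\omega(x)$ over all $x$ is at most $3$. The sum over $x<L$ is at most $1+1/(mG)$. Summing over the service times of the $Kmw$ leading jobs and the $KmG$ regular jobs gives

$$\Pr[D_{\max}(\mathrm{FCFS})\le cL]\le Z^{-n}\theta^{mK\Gamma+mw}\big(3^{mw}e\big)^K. \tag{4}$$

The ratio of (4) to (3) is $\theta^{mw}(e/9)^K$. This is smaller than $\eta$ for large $K$, because $\theta$ does not depend on $K$. The upper bound on $\rho_\infty$ is Theorem 2(c). ∎

**Proof of Theorem 4.** Choose $\lambda$ slightly larger than $\ln(1/u)/m$, so that

$$e^{-m\lambda}<u<(1+\lambda)e^{-m\lambda}. \tag{5}$$

Let $G$ be large and $\epsilon=\lambda/G$. Let $X=2m$ with probability $\epsilon$, and $X=m$ otherwise. This distribution is NBU: if $s<m$ or $t<m$, then one of $\bar F(s),\bar F(t)$ equals $1$, and otherwise $\bar F(s+t)=0$.

One job arrives at each of the times $0,1,\dots,mG+m-1$. In addition, $m-1$ *extra* jobs arrive at time $m-1$, indexed after the other job arriving then. Call the $mG$ jobs arriving from time $m$ onward *regular*.

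Under FCFS, $S_j\ge j-1$ for $j\le m$. Among any $m+1$ consecutive jobs two share a server, so $S_{j+m}\ge S_j+m$. Hence $S_j\ge j-1$ for all $j$. The regular job arriving at time $t$ has index $t+m$, so it waits at least $m-1$. If it takes time $2m$, its delay is at least $3m-1$. Thus

$$\Pr[D_{\max}(\mathrm{FCFS})<3m-1]\le(1-\epsilon)^{mG}\longrightarrow e^{-m\lambda}\qquad(G\to\infty).$$

Policy $\pi$ sends one extra job to each of the servers $2,\dots,m$. It sends every other job to server $1+(t\bmod m)$, where $t$ is its arrival time. Each server works in index order.

Suppose all service times equal $m$, except for at most one regular job of server $1$. Then no job waits more than $m$, and the exceptional job does not wait. So $D_{\max}(\pi)\le2m$. With $n=mG+2m-1$, this event has probability

$$(1-\epsilon)^n+G\epsilon(1-\epsilon)^{n-1}\longrightarrow(1+\lambda)e^{-m\lambda}.$$

By (5), for large $G$ the $u$-quantile is at least $3m-1$ under FCFS and at most $2m$ under $\pi$.

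For the last assertion, use the jobs of Proposition 5 with $K=1$ and $cL<L+w$. Let $X=L$ with probability $\epsilon$, and $X=1$ otherwise. The same two limits hold, with $L+w$, $L$, and $\pi^*$ in place of $3m-1$, $2m$, and $\pi$. ∎

**Proof of Theorem 5.** Fix $z$ and $\pi$, and write $S_j=S_j(\pi)$. Let $\mathcal F_j$ be generated by $X_1,\dots,X_j$ and the randomization of $\pi$. The time $S_{j+1}$, the task started then, and its server are $\mathcal F_j$-measurable. The service time $X_{j+1}$ is independent of $\mathcal F_j$.

After $j$ starts, define:

- $z_j$, the maximum of $z$ and the delays of the first $j$ tasks;
- $\sigma_j$, the list of the other tasks in order of arrival;
- $\mathbf t_j$, which gives for each server the maximum of $S_j$ and the completion times of those of the first $j$ tasks that it received, with $\mathbf t_0=\mathbf0$.

Put $\Phi_j=\Phi(z_j,\mathbf t_j,\sigma_j)$. Then

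$$\Phi_0=\mathbb E\max\{z,D_{\max}(\mathrm{FCFS})\},\qquad \Phi_N=\max\{z,D_{\max}(\pi)\}.$$

Let $\mathbf t'$ be obtained by raising every component of $\mathbf t_j$ to at least $S_{j+1}$. Its minimum is $S_{j+1}$, and this is attained at the server that $\pi$ uses next. Let $\sigma'$ be $\sigma_j$ with the task that $\pi$ starts next moved to the front.

That task has arrived by time $S_{j+1}$, and it passes only tasks that arrived no later than it did. So Proposition 3 applies to each adjacent exchange, and

$$\Phi_j\le\Phi(z_j,\mathbf t',\sigma_j)\le\Phi(z_j,\mathbf t',\sigma')=\mathbb E[\Phi_{j+1}\mid\mathcal F_j].$$

Hence $\Phi_0\le\mathbb E\Phi_N$. Since $z$ is arbitrary, the theorem follows. ∎

## V. Conclusions

On identical servers, the factor-two statements of [1] behave quite differently from one another. For the mean maximum delay, the factor improves to one. For the maximum delay in stochastic ordering, two is the best constant independent of $m$. For the $p$-norm in stochastic ordering with increasing batch sizes, the factor must grow as $(k\wedge m)^{1/p}$.

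We have not determined the exact value of $\rho_p(k,m)$ for $1<p\le\infty$, or the best factor for the mean $p$-norm with $p<\infty$. Theorem 1 also leaves open whether some policy that is not committed achieves a constant factor in stochastic ordering for the average delay.

## Appendix A. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (i) At time $S_j(\pi)$, at least $j$ tasks have arrived, and at most $m-1$ of the first $j-1$ tasks are in service. Hence

$$S_j(\pi)\ge\max\big\{\alpha_j,\ \text{the $m$-th largest of } S_h(\pi)+X_h,\ h<j\big\},$$

where the second term is omitted for $j\le m$. FCFS satisfies this relation with equality. Both claims follow by induction on $j$.

(ii) Among the first $j$ tasks to arrive, one starts at or after $S_j(\pi)$ under $\pi$. So $S_j(\mathrm{FCFS})-\alpha_j\le\|\mathbf V(\pi)-\mathbf a\|_\infty$ for all $j$, which settles $p=\infty$.

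If the batch sizes are increasing, any $i$ jobs contain at least $N_i$ tasks. Thus

$$a_i\le V_i(\mathrm{FCFS})=S_{N_i}(\mathrm{FCFS})\le S_{N_i}(\pi)\le V_{(i)}(\pi).$$

Since $\mathbf a$ is sorted and $|\cdot|^p$ is convex, sorting $\mathbf V(\pi)$ does not increase $\sum_i|V_i(\pi)-a_i|^p$. This proves (ii). ∎

**Proof of Proposition 2.** By Proposition 1(ii), the first term on the right of (2) is at most $\|\mathbf D(\pi)\|_p$. For $p=\infty$ the second term is $\max_jX_j\le D_{\max}(\pi)$, which gives (c).

Let $\mathcal A_i$ be the set of starting positions that $\pi$ gives to job $i$. These tasks run within an interval of length $D_i(\pi)$, at most $\kappa$ at a time. So each has $X_j\le D_i(\pi)$, and their sum is at most $\kappa D_i(\pi)$. Therefore

$$\|\mathbf M\|_p^p\le\sum_i\sum_{j\in\mathcal A_i}X_j^p\le\kappa\sum_iD_i(\pi)^p .$$

This gives the factor $1+\kappa^{1/p}$.

For $p=1$ we prove the factors $k_{\max}$ and $m$ separately. The task of job $i$ that $\pi$ starts last satisfies $V_i(\pi)-a_i+X_j\le D_i(\pi)$. So (2) and Proposition 1(ii) give

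$$\|\mathbf D(\mathrm{FCFS})\|_1\le\sum_i\Big(V_i(\pi)-a_i+\sum_{j\in\mathcal A_i}X_j\Big)\le k_{\max}\|\mathbf D(\pi)\|_1 .$$

Next, fix a time $t$. Suppose that $h$ jobs have arrived and that $r$ of them are unfinished under $\pi$. Then $\pi$ has completed at least $N_{h-r}$ tasks, and by Proposition 1(i) so has FCFS. If $r=0$, the FCFS system is empty.

If $r\ge1$, FCFS has started all tasks of jobs $1,\dots,h-r$. If $m$ of these tasks were still in service, no later task could have started. Fewer than $N_{h-r}$ tasks would then be complete, a contradiction. So FCFS has at most $r+m-1\le mr$ unfinished jobs. Integrating over $t$ gives the factor $m$. ∎

## Appendix B. Proof of Proposition 3

Fix the service times. One step of a list schedule replaces the smallest availability time $t$ by $\max\{t,\alpha\}+x$, where $\alpha$ and $x$ are the task's arrival and service times. By induction, every completion time is symmetric and increasing in $\mathbf t$. It grows by at most $h\ge0$ when no component of $\mathbf t$ grows by more than $h$. In particular, $\Phi$ is increasing in $\mathbf t$.

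Attach the service times to list positions, and condition on all but those of the two exchanged positions. Both tasks arrived by time $\min_l t_l$. So the exchange changes no position's start or completion time.

If the first position finishes no later than the second, giving it the earlier arrival cannot increase the maximum delay. This settles $m=1$, so let $m\ge2$.

Shift time so that the two earliest availability times are $0$ and $T\ge0$ when the pair is reached. If the two service times are $x$ and $y$, the two positions finish at

$$c_1=x,\qquad c_2=(x\wedge T)+y .$$

The two servers then become available at times $\max\{x,T\}$ and $c_2$.

Let $H(s,s')$ be the maximum of $z$ and the delays of all other tasks when these two times are $s$ and $s'$. The function $H$ is symmetric and increasing, and $s-H(s,s')$ is increasing in $s$. Therefore

$$\psi(s,s')=\big[\min\{a'-a,\ s-s',\ s-a-H(s,s')\}\big]^+$$

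is increasing in $s$ and decreasing in $s'$.

Write $H_0=H(\max\{x,T\},c_2)$. The cost of $\sigma$ minus the cost of $\sigma'$ is

$$d(x,y)=\max\{c_1-a,\,c_2-a',\,H_0\}-\max\{c_1-a',\,c_2-a,\,H_0\}.$$

Direct comparison of the terms gives

$$d(x,y)=\begin{cases}\big[\min\{a'-a,\ c_1-c_2,\ c_1-a-H_0\}\big]^+ & \text{if } c_1\ge c_2,\\[2pt] -\big[\min\{a'-a,\ c_2-c_1,\ c_2-a-H_0\}\big]^+ & \text{if } c_1\le c_2 .\end{cases}$$

Let $x\ge y$. If $x\le T+y$, then $c_1\le c_2$ and $d(x,y)\le0$. Otherwise $c_2=T+y<x$ and $d(x,y)=\psi(x,T+y)$. In both cases,

$$d(x,y)\le\psi(x,T+y).$$

When the two service times are reversed, the positions finish at $y$ and at $v=(y\wedge T)+x$, where $v\ge x\ge y$. Hence

$$-d(y,x)=\big[\min\{a'-a,\ v-y,\ v-a-H(v,\max\{y,T\})\}\big]^+\ge\psi(v,\max\{y,T\})\ge\psi(x,T+y).$$

Thus $d(x,y)+d(y,x)\le0$. The two service times are i.i.d. and $|d|\le a'-a$, so $\mathbb E\,d\le0$. ∎

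## Appendix C. Proof of Proposition 4

Let $\kappa=k\wedge m\ge2$. Since $c^p<\kappa$, we can choose integers $q\ge2$ and $\Lambda\ge\kappa$ with

$$c^p\big[(\Lambda+\kappa)^p+2\kappa m\big]<(1-1/q)\,\kappa\Lambda^p .$$

Put $h=2k\kappa q$ and $K=2mqh$. Let $b$ be a multiple of $2mk$ with $b\ge2k\kappa K(6m\Lambda)^p$. Define

$$\tau=3b,\quad L=\Lambda\tau,\quad \Gamma=L+\kappa\tau,\quad \ell=\kappa K,\quad y^p=K\tau^p\big[(\Lambda+\kappa)^p+2\kappa m\big].$$

Then

$$(cy)^p<(1-1/q)\,\kappa KL^p. \tag{6}$$

**The jobs.** Cycle $r$ is the interval $[r\Gamma,(r+1)\Gamma)$, for $0\le r<K$. Measuring time from the start of a cycle, its *reserved intervals* are $[j\tau,j\tau+L)$ for $j=1,\dots,\kappa$. Let $g(t)$ be the number of reserved intervals, over all cycles, that contain $t$. In the time of a cycle,

- $g=j$ on $[j\tau,(j+1)\tau)$, for $0\le j<\kappa$;
- $g=\kappa$ on $[\kappa\tau,L+\tau)$;
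- $g=\kappa-j$ on $[L+j\tau,L+(j+1)\tau)$, for $1\le j\le\kappa$.

The last of these intervals begins at time $\Gamma$.

At every multiple $t$ of $k$ in $[0,K\Gamma+\tau)$ with $g(t)<\kappa$, exactly $m-g(t)$ jobs arrive, each with $k$ tasks. The times in this range with $g<\kappa$ have total length at most $2\kappa K\tau$. Hence $n\le2\kappa Km\tau/k$.

**Proof of (i).** In each cycle, choose one job arriving at its start. Give $\kappa$ of this job's tasks service time $L$, and run them in the cycle's reserved intervals, on servers $1,\dots,\kappa$. All other tasks take time $1$.

A job arriving at time $t$ runs its unit tasks consecutively on one of the $m-g(t)$ servers that are unreserved during $[t,t+k)$. The chosen jobs have delay $\Gamma$, and the others have delay $k\le\tau$. Therefore

$$\sum_iD_i^p\le K\Gamma^p+2\kappa Km\tau k^{p-1}\le y^p .$$

**Proof of (ii).** Call a task *long* if it takes time $L$. Suppose that a committed schedule has at least $\kappa K$ long tasks and $\|\mathbf D\|_p\le cy$. We contradict (6) in four steps.

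*Step 1: No large backlog forms.* A *window* is an interval $[t,t+b)\subseteq[0,K\Gamma+\tau)$, with $t$ a multiple of $b$, on which $g<\kappa$. The function $g$ is constant on a window, and we call its value the *level*. Exactly $(m-j)b$ tasks arrive in a window of level $j$.

We claim that more than $(m-j-1)b$ of these tasks start within the window. Otherwise at least $b$ of them start at or after time $t+b$. Every task takes at least one time unit, so at most $b/2$ tasks start in the next $b/(2m)$ time units. Thus at least $b/(2k)$ jobs have delay at least $b/(2m)$, and

$$\sum_iD_i^p\ge\frac b{2k}\Big(\frac b{2m}\Big)^p\ge\kappa KL^p ,$$

contrary to (6).

Say that a task *covers* $[t,t+b)$ if it starts before $t$ and ends at or after $t+b$. The claim has two consequences.

- **(W1)** A window of level $j$ is not covered by $j+1$ tasks. Otherwise the remaining servers could start at most $(m-j-1)b$ tasks in it.
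- **(W2)** No job has one task starting before a window and another starting at or after its end. Otherwise, since the schedule is committed, no task arriving in the window would start in it.

*Step 2: Long tasks start close to the reserved times.* Let $s_1\le\dots\le s_\nu$ be the start times of the long tasks that start in a given cycle, measured from the start of that cycle. For $1\le j\le\nu\wedge\kappa$ we show

$$s_j\ge j\tau-b,\qquad s_{\nu-j+1}<(\kappa-j+1)\tau+b. \tag{7}$$

If the first inequality fails, the first $j$ long tasks cover $[j\tau-b,j\tau)$, because $L\ge j\tau$. This window has level $j-1$, contrary to (W1).

If the second fails, the last $j$ long tasks end at or after the end of the window that begins at $L+(\kappa-j+1)\tau$. This window also has level $j-1$. For $j=1$ it begins at $\Gamma$, so the last long task covers it, contrary to (W1). Hence $s_\nu<\kappa\tau+b\le L+\tau$. For $j\ge2$, all $j$ tasks therefore start before the window and cover it, again contrary to (W1).

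If $\nu>\kappa$, then (7) gives $\kappa\tau-b\le s_\kappa\le s_{\nu-1}<(\kappa-1)\tau+b$. This is impossible because $\tau=3b$. So $\nu\le\kappa$.

Call the cycle *full* if $\nu=\kappa$. In a full cycle, (7) becomes

$$i\tau-b\le s_i<i\tau+b,\qquad i=1,\dots,\kappa. \tag{8}$$

*Step 3: Most cycles are full.* Suppose that at least $K/q=2mh$ long tasks start at or after time $K\Gamma$. At most $mh$ of them start before $K\Gamma+hL$, so at least $mh$ of them end at or after $K\Gamma+(h+1)L$. Every job arrives before $K\Gamma+L$. Thus at least $mh/k$ jobs have delay at least $hL$, and

$$\sum_iD_i^p\ge\frac{mh}k\,hL^p=\kappa KL^p,$$

contrary to (6).

So more than $\kappa K-K/q$ long tasks start within the $K$ cycles. Each cycle contains at most $\kappa$ of them. Hence more than $(1-1/q)K$ cycles are full.

*Step 4: The long tasks of full cycles belong to distinct jobs.* By (8), in a full cycle the window $[i\tau+b,i\tau+2b)$ lies between $s_i$ and $s_{i+1}$, for $1\le i<\kappa$. The window $[\Gamma,\Gamma+b)$ lies between these start times and those of every later full cycle. By (W2), no two of these long tasks belong to the same job.

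Each of these jobs has delay at least $L$. Therefore $\sum_iD_i^p>(1-1/q)\kappa KL^p$, which contradicts (6). ∎
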